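\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Minimum Time Headway for Connected Vehicles with First-Order Actuation Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the time headway theorem of Darbha, Konduri and Pagilla. The theorem concerns a string of identical vehicles with an unknown first-order actuation lag in $[0,\tau_0]$. Each vehicle follows a Constant Time Headway Policy (CTHP) with headway $h_w$ and receives its predecessor's acceleration without delay, feeding it forward with gain $k_a\ge 0$. Positive position and velocity gains that prevent amplification of spacing errors at every frequency and every lag exist if and only if $k_a<1$ and $h_w\ge 2\tau_0/(1+k_a)$. Our proof rests on one identity: (1) necessity follows by evaluating it at two frequencies; and (2) sufficiency follows by setting the velocity gain to $(1-k_a)/h_w$, which leaves a sum of two non-negative terms for every positive position gain. The proof includes the case of equality in the bound, which the original construction of gains does not reach. Rescaling the gains gives the known sufficient headways for several predecessors with equal gains.
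\end{abstract}

\section{Introduction}

A vehicle with Vehicle-to-Vehicle (V2V) communication can respond to the acceleration of the vehicle ahead before any spacing error develops. How much closer does this allow it to follow, and which feature of the dynamics sets the limit?

Under the Constant Time Headway Policy (CTHP) \cite{ioannou}, the desired gap grows linearly with speed, and its slope $h_w$ is the time headway. If the actuation lag can be as large as $\tau_0$, string stability with on-board position and velocity measurements requires $h_w\ge 2\tau_0$ \cite{swaroop}. Rajamani and Zhu \cite{zhu} showed that communicated acceleration permits smaller headways. For a controller that feeds forward the predecessor's acceleration with gain $k_a$, Darbha, Konduri and Pagilla \cite{dkp} identified the limit as $2\tau_0/(1+k_a)$. This is their main theorem, and their bounds for several predecessors follow from it by rescaling. Related bounds for several predecessors appear in \cite{bian}, and \cite{review} surveys the subject.

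The proof in \cite{dkp} has three stages. First, the cases $k_a>1$ and $k_a=1$ are excluded separately. Next, the string stability condition is expanded as a bi-quadratic inequality in the frequency, and the headway bound is derived twice, once from the sign of the middle coefficient and once from the discriminant. Finally, gains are found by showing that two regions of the gain plane intersect. Later work treats packet loss \cite{vegamoor}, communication delay \cite{ma-comm} and pure actuation delay \cite{ma-act}. The first of these papers appeals to the procedure of \cite{dkp}. The other two again exclude $k_a\ge1$ in two cases and intersect two regions, and they need a strict inequality for the headway.

We do not expand in powers of the frequency. We compare the numerator and denominator of the error propagation transfer function through their real and imaginary parts. The argument then differs from the earlier ones in three ways: (1) a single substitution excludes all $k_a\ge 1$; (2) a second substitution, at the frequency where the imaginary parts agree, gives the headway bound, so the discriminant and both of the associated cases disappear; and (3) an explicit velocity gain replaces the intersection of regions, and it works for every positive position gain, even at the minimum headway. The only outside result used is the Routh--Hurwitz test for a cubic.

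Two ingredients have precedents. The frequency in our first substitution is the one used in \cite{dkp} for $k_a>1$. Our velocity gain $(1-k_a)/h_w$ reduces at $k_a=0$ to the gain $1/h_w$ of the classical CTHP law, for which the condition $h_w\ge2\tau_0$ is well known \cite{swaroop}, \cite[Ch.~6]{rajamani}. The same value occurs in \cite{dkp,ma-comm,ma-act} as an intercept of one of the lines bounding the gain regions. The contribution here is the second substitution and the two-term identity that this gain produces.

Section~\ref{sec:pb} sets up the model and the stability criteria. Section~\ref{sec:cthp} states the theorem and derives the bounds for several predecessors. Section~\ref{sec:num} works through an example, and Section~\ref{sec:conc} concludes. The Appendix contains the complete proof of the main theorem.

\section{Background and Problem Description}\label{sec:pb}

We use the model of \cite{dkp}. The lead vehicle has index $0$. The position $x_i$, velocity $v_i$ and acceleration $a_i$ of the $i^{th}$ follower obey
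\begin{equation}
\dot x_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i+a_i=u_i,
\label{eqn:dyn}
\end{equation}
where $u_i$ is the control input. The lag $\tau$ is common to all vehicles and is known only to lie in $[0,\tau_0]$, with $\tau_0>0$. For a standstill distance $d$ and a headway $h_w\ge0$, the spacing error is
\[
e_i:=x_i-x_{i-1}+d+h_wv_i .
\]

Let $L$ be a finite non-empty set of positive integers, and suppose that vehicle $i$ has undelayed information from the vehicles $i-l$, $l\in L$. Let $m$ be the number of elements of $L$, $\bar l$ their mean, and $R$ the largest of them. The control law is
\begin{multline}
u_i=\sum_{l\in L}\big[k_aa_{i-l}-k_v(v_i-v_{i-l})\\
-k_p(x_i-x_{i-l}+ld+lh_wv_i)\big].
\label{eqn:law}
\end{multline}
Except in Remark~\ref{rem:signs}, the gains satisfy $k_a\ge0$ and $k_v,k_p>0$, as in \cite{dkp}. Define
\begin{align*}
N(s)&:=k_as^2+k_vs+k_p,\\
D_L(s)&:=\tau s^3+s^2+m(k_v+\bar l h_wk_p)s+mk_p .
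\end{align*}
Substituting \eqref{eqn:law} in \eqref{eqn:dyn} gives
\[
D_L(\tfrac{d}{dt})\,x_i=\sum_{l\in L}N(\tfrac{d}{dt})\,x_{i-l}-m\bar l k_pd .
\]
For $i>R$, both vehicle $i$ and vehicle $i-1$ satisfy this equation. Apply $1+h_w\frac{d}{dt}$ to the equation for $i$ and subtract the one for $i-1$. Since $D_L(0)=mN(0)$, the constant terms cancel, and with zero initial conditions the Laplace transforms of the errors satisfy
\begin{equation}
E_i(s)=H_0(s)\sum_{l\in L}E_{i-l}(s),\qquad H_0:=\frac{N}{D_L}.
\label{eqn:prop}
\end{equation}

Write $\|H\|_\infty:=\sup_{\omega}|H(j\omega)|$. Following \cite{dkp}, we call the platoon \emph{robustly string stable} if, for every $\tau\in[0,\tau_0]$, the polynomial $D_L$ is Hurwitz and, for every real $\omega$, all roots of
\[
P(z):=z^R-H_0(j\omega)\sum_{l\in L}z^{R-l}
\]
lie in the closed unit disc. The condition on the roots is implied by
\begin{equation}
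m\|H_0\|_\infty\le1,
\label{eqn:norm}
\end{equation}
because a root with $|z|>1$ would then give $1\le\frac1m\sum_{l\in L}|z|^{-l}<1$. For $L=\{1\}$ the only root is $H_0(j\omega)$, so the two conditions coincide.

We will use the Routh--Hurwitz test in the following form. For $\tau\ge0$ and real $c_0,c_1$, the polynomial $\tau s^3+s^2+c_1s+c_0$ is Hurwitz if and only if
\begin{equation}
c_0>0\quad\text{and}\quad c_1>\tau c_0 .
\label{eqn:rh}
\end{equation}

\section{CTHP with Communicated Information}\label{sec:cthp}

We begin with a single predecessor. The other information structures reduce to this one.

\subsection{CTHP with the Acceleration of One Predecessor}

For $L=\{1\}$, equation \eqref{eqn:prop} reads $E_i=H_eE_{i-1}$, where
\begin{equation}
H_e(s):=\frac{N(s)}{D(s)}=\frac{k_as^2+k_vs+k_p}{\tau s^3+s^2+(k_v+h_wk_p)s+k_p}.
\label{eqn:he}
\end{equation}
The following is \cite[Theorem~1]{dkp}, with explicit gains added to part (b).

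\begin{theorem}\label{thm:pf}
Let $\tau_0>0$, $h_w\ge0$ and $k_a\ge0$.
\begin{itemize}
\item[(a)] If $k_v,k_p>0$ and $\|H_e\|_\infty\le1$ for every $\tau\in[0,\tau_0]$, then
\begin{equation}
k_a<1\quad\text{and}\quad h_w\ge h_{\min}:=\frac{2\tau_0}{1+k_a}.
\label{eqn:bound}
\end{equation}
\item[(b)] Suppose that \eqref{eqn:bound} holds. Take any $k_p>0$ and
\begin{equation}
k_v=\frac{1-k_a}{h_w}.
\label{eqn:gain}
\end{equation}
Then $D$ is Hurwitz and $\|H_e\|_\infty\le1$ for every $\tau\in[0,\tau_0]$.
\end{itemize}
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
The conclusion of (a) is printed in \cite{dkp} with $k_a\in(0,1)$. Part (b) shows that $k_a=0$ is feasible, so the interval has to be read as $[0,1)$; that paper itself uses $[0,1)$ when proving its Theorem~2. Its statement of (b) also contains a number $\eta>0$, which enters the proof through the assumption $h_w\ge(1+\eta)h_{\min}$. No such margin is needed here.
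\end{remark}

\begin{remark}
The margin cannot be removed from the earlier construction. The two regions intersected in \cite{dkp} are
\[
2h_wk_v+h_w^2k_p\ge2(1-k_a),\qquad k_v+h_wk_p\le\frac{1-k_a^2}{2\tau_0}.
\]
Subtracting the first inequality from $2h_w$ times the second gives
\[
h_w^2k_p\le2(1-k_a)\Big(\frac{h_w}{h_{\min}}-1\Big).
\]
Thus that construction forces $k_p\to0$ as $h_w$ decreases to $h_{\min}$, and it yields no positive $k_p$ at $h_w=h_{\min}$.
\end{remark}

\subsection{CTHP with Information from a Set of Predecessors}

The passage to several predecessors uses the rescaling of \cite{dkp}, which we write for a general set $L$.

\begin{theorem}\label{thm:set}
Consider the vehicles \eqref{eqn:dyn} under the equal-gain law \eqref{eqn:law}, with $\tau_0>0$ and $h_w,k_a\ge0$. There exist $k_v,k_p>0$ satisfying \eqref{eqn:norm} for every $\tau\in[0,\tau_0]$ if and only if
\begin{equation}
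mk_a<1\quad\text{and}\quad h_w\ge\frac{2\tau_0}{\bar l\,(1+mk_a)}.
\label{eqn:setbound}
\end{equation}
When \eqref{eqn:setbound} holds, the platoon is robustly string stable with $k_v=(1-mk_a)/(m\bar lh_w)$ and any $k_p>0$.
\end{theorem}

\begin{proof}
Replacing $(k_a,k_v,k_p,h_w)$ by $(mk_a,mk_v,mk_p,\bar lh_w)$ in \eqref{eqn:he} turns $D$ into $D_L$ and $H_e$ into $mH_0$. Apply Theorem~\ref{thm:pf}, and recall that \eqref{eqn:norm} implies the condition on the roots of $P$.
\end{proof}

\subsection{CTHP with `$r$' Predecessors, or the First and the $r^{th}$}

The sets $\{1,\dots,r\}$ and $\{1,r\}$ both have mean $(1+r)/2$. They have $r$ and $2$ elements, respectively, where $r\ge2$ in the second case. Theorem~\ref{thm:set} therefore gives Theorem~2 and Corollary~1 of \cite{dkp}.

\begin{corollary}
Under \eqref{eqn:dyn} and \eqref{eqn:law}, the platoon can be made robustly string stable, for any prescribed $k_p>0$, in each of the following cases:
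\begin{itemize}
\item[(a)] $L=\{1,\dots,r\}$, $0\le rk_a<1$ and
\[ h_w\ge\frac{4\tau_0}{(1+r)(1+rk_a)}; \]
\item[(b)] $L=\{1,r\}$ with $r\ge2$, $0\le 2k_a<1$ and
\[ h_w\ge\frac{4\tau_0}{(1+r)(1+2k_a)}. \]
\end{itemize}
\end{corollary}

Table~\ref{tab:gains} lists the corresponding velocity gains. We add three observations.
\begin{enumerate}
\item[(I)] The gains do not involve $\tau_0$. For given $h_w$ and $k_a$, the choice \eqref{eqn:gain} tolerates every lag bound that any positive gains tolerate.
\item[(II)] In case (a), the bound equals $4\tau_0/(1+r)$ at $k_a=0$. In both cases it tends to $2\tau_0/(1+r)$ as $mk_a\to1$.
\item[(III)] For $m\ge2$, the necessity in Theorem~\ref{thm:set} refers to condition \eqref{eqn:norm} with equal gains. We do not claim it for the weaker condition on the roots of $P$.
\end{enumerate}

\begin{table}
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|l|c|c|}
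\hline
$L$ & Least $h_w$ under \eqref{eqn:norm} & $k_v$\\ \hline
$\{1\}$ & $\dfrac{2\tau_0}{1+k_a}$ & $\dfrac{1-k_a}{h_w}$\\ \hline
$\{1,\dots,r\}$ & $\dfrac{4\tau_0}{(1+r)(1+rk_a)}$ & $\dfrac{2(1-rk_a)}{r(1+r)h_w}$\\ \hline
$\{1,r\}$ & $\dfrac{4\tau_0}{(1+r)(1+2k_a)}$ & $\dfrac{1-2k_a}{(1+r)h_w}$\\ \hline
\end{tabular}
\caption{Headways and velocity gains for $0\le mk_a<1$ and any $k_p>0$.}
\label{tab:gains}
\end{table}

\section{Numerical Example}\label{sec:num}

Take $L=\{1\}$ and the values $\tau_0=0.5$~s, $k_a=0.25$ and $k_p=45$ used in \cite{dkp}, so that $h_{\min}=0.8$~s. At $h_w=0.8$~s, equation \eqref{eqn:gain} gives $k_v=0.9375$, and
\[
\frac{|D(j\omega)|^2-|N(j\omega)|^2}{\omega^2}=(36-\tau\omega^2)^2+1.875\,(0.5-\tau)\,\omega^2 .
\]
This is non-negative for every $\tau\le0.5$~s. Below the bound, the proof locates a frequency at which errors grow, namely $\omega^2=h_wk_p/\tau_0$. For $h_w=0.68$~s, $k_v=0.8$ and $\tau=0.5$~s, this is $\omega^2=61.2$, where $|H_e(j\omega)|\approx1.75$.

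\section{Conclusions}\label{sec:conc}

For identical vehicles with first-order actuation lag and undelayed communication, we have obtained both directions of the headway theorem of \cite{dkp} from one identity. The limit $2\tau_0/(1+k_a)$ is imposed by a single frequency. It is attained with the velocity gain $(1-k_a)/h_w$ and any positive position gain. These results concern the frequency-domain criterion; we have not addressed delays or non-negativity of the impulse response.

\appendix[Proof of Theorem~\ref{thm:pf}]

\begin{proof}
Put $y:=h_wk_p-\tau\omega^2$. Then
\begin{align*}
N(j\omega)&=(k_p-k_a\omega^2)+j\omega k_v,\\
D(j\omega)&=(k_p-\omega^2)+j\omega(k_v+y).
\end{align*}
Factoring the difference of squares in the imaginary parts and in the real parts gives $|D(j\omega)|^2-|N(j\omega)|^2=\omega^2Q$, where
\begin{equation}
Q:=y(y+2k_v)+(1-k_a)\big[(1+k_a)\omega^2-2k_p\big].
\label{eqn:Q}
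\end{equation}

(a) By hypothesis and continuity in $\omega$, we have $Q\ge0$ for all real $\omega$ and all $\tau\in[0,\tau_0]$.

First take $\omega$ so large that $\omega^2>2k_p$ and $\tau:=(k_v+h_wk_p)/\omega^2\le\tau_0$. Then $y=-k_v$, so
\[
(1-k_a)\big[(1+k_a)\omega^2-2k_p\big]\ge k_v^2>0 .
\]
The bracket is positive, and hence $k_a<1$.

Next take $\tau=\tau_0$ and $\omega^2=h_wk_p/\tau_0$. Then $y=0$, so
\[
(1-k_a)\,k_p\Big[\frac{(1+k_a)h_w}{\tau_0}-2\Big]\ge0 ,
\]
and hence $h_w\ge2\tau_0/(1+k_a)$.

(b) Let $\tau\in[0,\tau_0]$. With $k_v=(1-k_a)/h_w>0$, we have $2k_vy=2(1-k_a)(k_p-\tau\omega^2/h_w)$. Therefore \eqref{eqn:Q} becomes
\begin{equation}
Q=y^2+(1-k_a)\Big(1+k_a-\frac{2\tau}{h_w}\Big)\omega^2 .
\label{eqn:sos}
\end{equation}
Both terms are non-negative by \eqref{eqn:bound}, so $|N(j\omega)|\le|D(j\omega)|$. Finally, \eqref{eqn:bound} gives $h_w>\tau_0$, so $k_v+h_wk_p>\tau k_p$, and $D$ is Hurwitz by \eqref{eqn:rh}.
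\end{proof}

\begin{remark}
The gain \eqref{eqn:gain} is the only one that works at the minimum headway. For $h_w=h_{\min}$ and $\tau=\tau_0$, the bracket in \eqref{eqn:Q} equals $-2y/h_w$, so
\[
Q=y^2+2y\Big(k_v-\frac{1-k_a}{h_w}\Big).
\]
As $\omega$ varies, $y$ takes all values near zero. Thus $Q\ge0$ forces the coefficient of $y$ to vanish.
\end{remark}

\begin{remark}\label{rem:signs}
In part (a), the assumption $k_v,k_p>0$ can be replaced by the assumption that $D$ is Hurwitz for every $\tau\in[0,\tau_0]$, with one exception. By \eqref{eqn:rh}, we then have $k_p>0$ and $k_v+h_wk_p>0$, so both substitutions remain available. The first gives $k_a<1$ if $k_v\ne0$, and $k_a\le1$ if $k_v=0$. The second gives the headway bound whenever $k_a<1$. This leaves the case $k_a=1$, $k_v=0$, in which $Q=y^2\ge0$ and \eqref{eqn:rh} reduces to $h_w>\tau_0$. The headway bound therefore holds in this case as well, although the conclusion $k_a<1$ does not.
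\end{remark}

\end{document}
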